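# Minimax Optimal Experiments for Binary Policy Choice in Regular Convex Models Need at Most Two Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget experiments that end with a decision to adopt or reject a policy. The experimenter may sample adaptively from any finite menu of sources, such as treatments, doses, subgroups or sites. The parameter lies in a convex set of any dimension. The welfare gain is affine in the parameter and need not be identified. We determine the minimax regret over all adaptive experiments, including its constant, in three outcome models.

For Gaussian outcomes with affine means and known variances, a non-adaptive experiment is minimax optimal in finite samples, up to rounding of the sample sizes. For bounded outcomes with linear means and welfare gain on a symmetric parameter set, a non-adaptive experiment is exactly minimax optimal at every sample size. For general convex families of outcome distributions that satisfy a Lindeberg condition, a two-stage experiment is asymptotically minimax optimal, uniformly in the size of the menu and the dimension of the model. Its first stage estimates only finitely many moments, and an example shows that this stage cannot be omitted from the uniform result. In all three models, the minimax regret is that of the hardest pair of parameters.

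## 1 Introduction

Many experiments are run to settle one question: should a policy be adopted? Kato (2025) studies the case in which the policy and its alternative can both be tested directly on the population of interest. There, no sequential experiment asymptotically improves on two-stage Neyman allocation, in which a pilot estimates the two standard deviations and the sample is then split in their ratio.

In practice, the things that can be tested are often not the two things between which one must choose. A national program is tried at a few sites. The effect of one dose is inferred from other doses under a shape restriction. Noncompliance and attrition leave the welfare gain partially identified. With many sources of evidence, it is natural to expect that an experimenter gains by learning, as the data arrive, which sources matter.

We show that in regular convex models there is no such gain in worst-case regret beyond that of a pilot. The optimality of two-stage Neyman allocation therefore does not depend on having two treatments. It is enough that there are two decisions.

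Section 1.1 states the problem, Section 3 defines our two-stage experiment, and Section 4 gives the outcome models. Sections 5 and 6 contain the lower and upper bounds, and Section 7 computes optimal allocations in examples. Proofs are in the appendices.

### 1.1 Setup

Let $\Theta$ be a convex subset of a real vector space, and let $\mathcal D$ be a finite menu of *sources*. Sampling source $d$ gives an independent outcome with law $P_{d,\theta}$. The welfare gain from adopting the policy is $L(\theta)$, where $L:\Theta\to\mathbb R$ is affine and takes both signs. The laws $(P_{d,\theta})_{d\in\mathcal D}$ need not determine $L(\theta)$.

**Adaptive experiment.** An experiment $\delta$ with budget $T$ has two phases.

1. **Allocation phase.** In each round $t\le T$, the experimenter selects a source $D_t$ using the past data, and observes $Y_t\sim P_{D_t,\theta}$.
2. **Policy choice phase.** The experimenter adopts or rejects the policy.

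Both phases may be randomized. The experiment is *non-adaptive* if all sources are selected before any outcome is seen. It is *two-stage* if they are selected in two batches.

**Regret.** An *error* is rejection when $L(\theta)>0$, or adoption when $L(\theta)<0$. We set
$$
\mathrm{Regret}^\delta_\theta=|L(\theta)|\,\mathbb P_\theta(\text{error}),\qquad
\mathrm{Regret}^*_T=\inf_\delta\sup_{\theta\in\Theta}\mathrm{Regret}^\delta_\theta ,
$$
where the infimum is over all adaptive experiments with budget $T$.

**Notation.** A *pair with stakes* $(u,u')$ is a pair $(\theta,\theta')$ with $L(\theta)=u>0$ and $L(\theta')=-u'<0$. We write $\Phi$ for the standard normal distribution function and define
$$
r(u,u',\psi)=\min_{c\in\mathbb R}\max\{u\,\Phi(-c),\ u'\,\Phi(c-\psi)\}.
$$
This is the minimax regret for deciding between two unit-variance normal laws whose means differ by $\psi$. Section 4 assigns to each pair a separation $\psi(\theta,\theta')$, which measures what the whole budget would reveal if spent on the best source for that pair. Our benchmark is
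$$
R_T=\sup_{\text{pairs}}\ r\big(u,u',\psi(\theta,\theta')\big)\in(0,\infty]. \tag{1}
$$
It describes an experimenter who is told in advance that the truth is one of two given parameters.

### 1.2 Contributions

We show that, in the worst case, this advance information has no value.

1. **Gaussian outcomes with known variances.** For every convex $\Theta$ and every $T$, we have $\mathrm{Regret}^*_T\ge R_T$. A non-adaptive experiment attains $R_T$ once its sample sizes are rounded up.
2. **Bounded outcomes and a symmetric linear model.** A non-adaptive experiment followed by a majority vote is exactly minimax optimal for every $T$. The minimax regret is a binomial version of (1).
3. **Convex families of distributions.** Under a Lindeberg condition,
$$
\mathrm{Regret}^*_T=(1+o(1))\,R_T,
$$
and a two-stage experiment attains this value. The $o(1)$ term depends only on the modulus in the Lindeberg condition. The menu and the model may change arbitrarily with $T$, so neither $\theta$ nor the variances of the individual sources need be estimable.

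The third result is the main one. Proposition 7.3 shows that it is false if "two-stage" is replaced by "non-adaptive".

## 2 Literature review

**Two treatments.** The regret approach to treatment choice is due to Manski (2004), and its local asymptotic theory to Hirano and Porter (2009). Schlag (2006) and Stoye (2009) solve the two-treatment problem for bounded outcomes in finite samples. We use Schlag's reduction of bounded outcomes to binary ones. Adusumilli (2022) proves that Neyman allocation is minimax optimal among adaptive rules, and Kato (2025) treats minimax and Bayes optimality in exponential families. Both use pairs of parameters for which the two treatments are equally informative, so that the allocation cannot matter. Our lower bounds start from that idea.

**Partial identification.** For a *given* Gaussian experiment, Stoye (2012) shows that minimax regret rules may add noise to the data. Yata (2021) solves the problem for convex, centrally symmetric parameter sets, using the hardest one-dimensional subproblems of Donoho (1994). See also Montiel Olea, Qiu and Stoye (2023). Our Gaussian result removes the symmetry assumption and optimizes over all adaptive experiments.

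**Convexity and two-point bounds.** That two-point bounds are tight up to constant factors in convex models is a classical theme (Le Cam, 1986; Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). For tests between two convex sets of Gaussian means they are exact (see Goldenshluger, Juditsky and Nemirovski, 2015). Polyanskiy and Wu (2019) construct estimators by applying a minimax theorem to the variational form of a $\chi^2$ divergence, and our scores are built in the same way. We add two ingredients, which remove the constant factors: a concave transformation of regret, and a calibration of the variance by the pilot. To our knowledge, the first and third results above are new even when the menu has one source.

**The value of adaptivity.** Bakhvalov (1971) shows that adaptivity does not help in recovering a linear functional on a symmetric convex set from noiseless data. In unrestricted linear models our allocation is that of Elfving (1952). Song (2026) shows that repeated use of one source suffices for every decision problem exactly when that source dominates the others in Blackwell's order. We assume no such source. Higbee (2026) studies design for smooth policy problems. With three or more decisions the picture is different: Imbens, Qin and Wager (2025) show that adaptive designs dominate balanced trials in error exponent.

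## 3 Two-stage score allocation

A *score* is a triple $(\xi,f,c)$, where $\xi$ is a distribution on $\mathcal D$, $f(d,y)$ is a bounded function, and $c$ is a threshold. It suggests drawing sources from $\xi$ and adopting when $\sqrt T$ times the average of $f(D,Y)$ exceeds $c$.

The two-stage score allocation (TSSA) experiment takes an ordered list of scores $(\xi_j,f_j,c_j)$, $j\le J$, and a pilot size $n$. The list is computed from the model before any data are seen, as explained in Section 6.3.

### 3.1 Allocation phase

**First stage.** For each $j$, draw $n$ sources independently from $\xi_j$ and observe their outcomes. Let $\widehat a_j$ and $\widehat s_j$ be the sample means of $f_j$ and $f_j^2$.

**Second stage.** Choose a distribution $\pi$ on $\{1,\dots,J\}$ as follows.

- If $\widehat s_1\le1$, put all mass on $1$.
- If $\widehat s_j>1$ for all $j$, put all mass on $J$.
- Otherwise let $k$ be the first index with $\widehat s_k\le 1$, and mix $k-1$ and $k$ so that $\sum_j\pi_j\widehat s_j=1$.

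In each of the remaining $N=T-Jn$ rounds, draw $j\sim\pi$ and then $D\sim\xi_j$, and record $f_j(D,Y)$. Let $\bar f$ be the average of these $N$ values.

### 3.2 Policy choice phase

Put $\widehat v=\sum_j\pi_j\widehat s_j-(\sum_j\pi_j\widehat a_j)^2\ge 0$, and draw an independent $Z\sim\mathcal N(0,1)$. Adopt the policy if and only if
$$
S:=\sqrt T\,\bar f-\sum_j\pi_jc_j+\sqrt{(1-\widehat v)_+}\;Z>0 .
$$
We regard the two constant decisions as degenerate TSSA experiments.

## 4 Outcome models

**Definition 4.1 (Gaussian model).** The outcome laws are $P_{d,\theta}=\mathcal N(\mu_d(\theta),\sigma_d^2)$, where each $\mu_d$ is affine and each $\sigma_d>0$ is known. The separation is
$$
\psi(\theta,\theta')=\sqrt T\,\max_d\frac{|\mu_d(\theta)-\mu_d(\theta')|}{\sigma_d}.
$$

The set $\Theta$ may encode smoothness, monotonicity, concavity, sign restrictions or bounds on bias.

**Definition 4.2 (Bounded symmetric model).** We have $\Theta=-\Theta$, and $L$ and all $\mu_d:\Theta\to[-1,1]$ are linear. The outcome of source $d$ may have any law on $[-1,1]$ with mean $\mu_d(\theta)$. Worst cases are taken over these laws as well as over $\theta$.

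For the third model, let $P$ and $P'$ have densities $p$ and $p'$, and put
$$
M=\frac{P+P'}2,\qquad \zeta=\frac{p-p'}{p+p'}\in[-1,1],\qquad \chi^2(P,P')=\int\zeta^2\,dM .
$$

**Definition 4.3 (Regular convex model).** Each $P_{d,\theta}$ has a density, with respect to a $\sigma$-finite measure $\nu_d$, that is affine in $\theta$. There is a function $\kappa:(0,1)\to(0,1)$, called the *modulus*, such that for all $\eta,d,\theta,\theta'$ the laws $P_{d,\theta}$ and $P_{d,\theta'}$ satisfy
$$
\chi\le\kappa(\eta)\quad\Longrightarrow\quad\int\zeta^2\,\mathbf 1\{|\zeta|>\eta\}\,dM\le\eta\,\chi^2. \tag{2}
$$
The separation is
$$
\psi(\theta,\theta')=2\sqrt T\,\max_d\chi(P_{d,\theta},P_{d,\theta'}).
$$

Condition (2) is a Lindeberg condition. It says that close laws are not told apart through rare events. For Bernoulli laws, $2\chi$ is the difference of the means divided by the standard deviation at their midpoint, in agreement with Definition 4.1.

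**Example.** The following are regular convex models.

(a) Any convex family on finite outcome spaces in which all probabilities are at least $p_0>0$. Here $\chi^2\ge p_0\max\zeta^2$, so we can take $\kappa(\eta)=\eta\sqrt{p_0}$. The parameter may be a distribution of latent response types, as in models of noncompliance or attrition.

(b) Any convex, uniformly equicontinuous family of densities on $[0,1]^k$ that is bounded away from zero. Here $\sup|\zeta|\to0$ uniformly as $\chi\to0$.

Example (a) also settles the problem for arbitrary outcomes in $[0,1]$ whose means are affine in $\theta$ and lie in $[p_0,1-p_0]$. Bernoulli outcomes are the worst case, because any outcome $Y$ can be replaced by a Bernoulli$(Y)$ draw.

## 5 Lower bounds

### 5.1 Minimax lower bounds

Let $e_T(\mu)$ be the probability that $-1$ wins a majority vote among $T$ independent signs with mean $\mu$, with ties broken by a fair coin. In the bounded symmetric model, the benchmark is
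$$
R_T^{\mathrm b}=\sup_{\theta\in\Theta}L(\theta)\,e_T\Big(\max_d|\mu_d(\theta)|\Big).
$$

**Theorem 5.1 (Finite-sample lower bounds).** For every $T$, we have $\mathrm{Regret}_T^*\ge R_T$ in the Gaussian model and $\mathrm{Regret}_T^*\ge R_T^{\mathrm b}$ in the bounded symmetric model.

**Theorem 5.2 (Uniform asymptotic lower bound).** For every $\varepsilon>0$ and modulus $\kappa$ there is $T_0(\varepsilon,\kappa)$ such that, for all $T\ge T_0$, every regular convex model with modulus $\kappa$ satisfies
$$
\mathrm{Regret}_T^*\ge R_T/(1+\varepsilon).
$$

### 5.2 Approach to the proof

Fix a pair. In the first two models, every source can be simulated from the most informative one without knowing which parameter is true. In a regular convex model, the martingale central limit theorem plays the same role. That theorem controls error probabilities only up to additive terms, so pairs with large stakes need a separate argument. Convexity provides it: the separation grows at least like the square root of the stakes, whereas the separation needed for a given regret grows like the square root of their logarithm. See Appendices A and B.

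## 6 Upper bounds and minimax optimality

### 6.1 Finite-sample optimality of non-adaptive experiments

**Theorem 6.1.** Fix $T$, and suppose that the relevant benchmark is finite.

(i) In the Gaussian model, there are $w\in\mathbb R^{\mathcal D}$ with $\|w\|_1\le1$ and $c\in[-\infty,\infty]$ such that the following experiment has worst-case regret at most $R_T$. Take $\lceil T|w_d|\rceil$ observations from source $d$, with sample mean $\bar Y_d$. Adopt if
$$
\sqrt T\sum_{d:\,w_d\neq0}\frac{w_d\bar Y_d}{\sigma_d}+Z'>c,
$$
where $Z'$ is independent centered Gaussian noise that brings the variance of the left side to one.

(ii) In the bounded symmetric model, there is $w$ with $\|w\|_1\le1$ such that the following experiment has worst-case regret at most $R_T^{\mathrm b}$. In each round, select source $d$ with probability $|w_d|$, observe $Y$, and cast a random vote in $\{-1,1\}$ with mean $\operatorname{sign}(w_d)Y$. With the remaining probability $1-\|w\|_1$, vote by a fair coin. Adopt if $+1$ wins the majority vote.

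By Theorem 5.1, the experiment in (ii) is exactly minimax optimal among all adaptive experiments. So is the experiment in (i) whenever its rounded sample sizes fit the budget. In general it uses fewer than $T+|\mathcal D|$ observations.

### 6.2 Asymptotic optimality of the TSSA experiment

**Theorem 6.2 (Uniform asymptotic upper bound).** For every $\varepsilon>0$ and modulus $\kappa$ there is $T_0(\varepsilon,\kappa)$ such that, for all $T\ge T_0$, every regular convex model with modulus $\kappa$ admits a TSSA experiment with
$$
\sup_{\theta\in\Theta}\mathrm{Regret}^{\mathrm{TSSA}}_\theta\le(1+\varepsilon)R_T .
$$
The number of scores depends only on $\varepsilon$, and the first stage uses $o(T)$ observations.

Letting $\varepsilon$ decrease slowly with $T$ gives the main result.

**Corollary 6.3 (Asymptotic minimax optimality).** Consider any sequence of regular convex models, indexed by $T$, with a common modulus and $R_T<\infty$. There are TSSA experiments such that
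$$
\lim_{T\to\infty}\frac{\sup_\theta\mathrm{Regret}^{\mathrm{TSSA}}_\theta}{R_T}
=\lim_{T\to\infty}\frac{\mathrm{Regret}^*_T}{R_T}=1 .
$$

No rate is assumed for $R_T$. It may be of order $T^{-1/2}$, decrease at a nonparametric rate, or stay bounded away from zero.

### 6.3 Approach to the proof

Suppose that the decision follows the sign of a normal statistic with variance one. At stake $u>R$, the regret is at most $R$ exactly when the mean of the statistic is at least
$$
g_R(u)=\Phi^{-1}(1-R/u).
$$
This function is concave. The definition of $R_T$ says that for each pair *some* source provides the required means. Concavity lets a minimax theorem exchange the quantifiers, so that *one* mixture of sources provides them for all pairs. This proves Theorem 6.1(i), and (ii) is similar.

For general outcomes, the variance of a score depends on $\theta$ and this argument fails. We restore convexity by charging a price $\lambda$ for the second moment $s(\theta)$ of the score. For each $\lambda$, this gives a score whose scaled mean exceeds its threshold by at least, approximately,
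$$
g_R(u)+\tfrac\lambda4\big(s(\theta)-1\big).
$$
The guarantee is sharp if $s(\theta)=1$ at the true parameter. The pilot searches a grid of prices for a mixture of two neighboring scores with this property. If there is none, an end of the grid works. The search is one-dimensional, whatever the dimension of $\Theta$. See Appendices C and D.

## 7 On the ideal allocation

For the first two examples, consider a Gaussian model with $\Theta=-\Theta$ and with $L$ and all $\mu_d$ linear. Put
$$
\|\theta\|=\max_d\frac{|\mu_d(\theta)|}{\sigma_d},\qquad \omega(x)=\sup\{L(\theta):\theta\in\Theta,\ \|\theta\|\le x\}.
$$
Replacing a pair by $\pm(\theta-\theta')/2$ preserves its separation and averages its stakes. Lemma A.1 therefore gives
$$
R_T=\sup_{z\ge0}\ \Phi(-z)\,\omega(z/\sqrt T). \tag{3}
$$

**Linear models.** When the parameter is unrestricted, the minimax design is also Bayes optimal.

**Corollary 7.1.** Let $\Theta=\mathbb R^p$ and $\sigma_*:=\omega(1)<\infty$. Then $L=\sigma_*\sum_dw_d\mu_d/\sigma_d$ for some $w$ with $\|w\|_1=1$. The experiment of Theorem 6.1(i) with this $w$ and $c=0$ attains
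$$
R_T=c_*\sigma_*/\sqrt T,\qquad c_*=\max_{z\geq 0}z\Phi(-z)\approx0.170 .
$$
For every prior with a continuous, compactly supported density, its average regret is $(\sigma_*^2f_L(0)/2+o(1))/T$, where $f_L$ is the prior density of $L$. No adaptive experiment has a smaller leading constant.

With two treatments, $\sigma_*=\sigma_1+\sigma_0$ and $|w|$ is the Neyman allocation. The Bayes constant agrees with Kato (2025). The minimax constant stated there has $\Phi(-1)\approx0.159$ in place of $c_*$. It should be corrected, because $z\Phi(-z)$ is largest at $z\approx0.75$ rather than at $z=1$.

**Choice of sites.** Let the sites $\mathcal D$ lie in a metric space, and let $\Theta$ consist of all $C$-Lipschitz effect functions, with $\mu_d(\theta)=\theta(d)$. Let $L(\theta)=\int\theta\,dQ$, where the target population $Q$ has a finite first moment.

**Corollary 7.2.** In this model,
$$
R_T=\max_{z\ge0}\ \Phi(-z)\int\min_d\Big\{\frac{\sigma_dz}{\sqrt T}+C\operatorname{dist}(d,x)\Big\}\,dQ(x).
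$$
Suppose that the maximum is attained at some $z_*>0$ at which the minimizing site $d(x)$ is unique for $Q$-almost every $x$. Let $q_d=Q\{x:d(x)=d\}$. Then, up to rounding, it is minimax optimal among all adaptive experiments to sample site $d$ in proportion to $q_d\sigma_d$ and to adopt if $\sum_dq_d\bar Y_d>0$.

Thus each person is represented by the site that best balances distance against noise, and Neyman allocation is applied to the resulting strata.

**The need for a pilot.** One might hope that planning for the worst-case variances always makes the first stage unnecessary. It does not.

**Proposition 7.3.** There is a sequence of regular convex models, indexed by $T$, with two sources and a common modulus, and a constant $c>0$, such that for all large $T$ every non-adaptive experiment has worst-case regret at least $(1+c)R_T$, with $R_T<\infty$.

## 8 Conclusion

In the models studied here, a binary policy decision is as hard as its hardest pair of parameters, and at most two stages are needed to attain that bound. This holds for any finite menu, under convex shape restrictions and under partial identification.

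The results concern worst-case regret at a fixed budget. They do not cover early stopping, more than two decisions, or rare events that violate (2). They contain the Gaussian and Bernoulli cases of the minimax problem in Kato (2025), but not its other exponential families, which are not convex sets of distributions.

## Appendix A. Preliminaries

We use the following form of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Let $K:X\times Y\to\mathbb R$ be concave and upper semicontinuous in $x$, and convex in $y$. If $\max_xK(x,y)\ge0$ for every $y$, then some $x$ satisfies $K(x,y)\ge0$ for every $y$.

**Lemma A.1.**

(a) Let $F$ be a decreasing log-concave bijection from an open interval onto $(0,1)$, and let $R>0$. Then $u\mapsto F^{-1}(R/u)$ is increasing and concave on $(R,\infty)$. In particular, so is $g_R$.

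(b) We have $r(u,u',\psi)<\min(u,u')$. For $u,u'>R$,
$$
r(u,u',\psi)\le R\iff\psi\ge g_R(u)+g_R(u'). \tag{4}
$$

(c) With $\bar u=(u+u')/2$, we have $r(u,u',\psi)\le r(\bar u,\bar u,\psi)=\bar u\,\Phi(-\psi/2)$.

*Proof.* (a) The inverse function $R/F$ is increasing and log-convex, hence convex. For $g_R$, take $F(z)=\Phi(-z)$.

(b) The minimum defining $r$ is attained where the two terms are equal, which gives the first claim. The two terms are at most $R$ exactly when $c\ge g_R(u)$ and $\psi-c\ge g_R(u')$.

(c) If $R<r(u,u',\psi)$, then $u,u'>R$ and $\psi<g_R(u)+g_R(u')\le2g_R(\bar u)$. Hence $R<r(\bar u,\bar u,\psi)$. ∎

From now on write $g=g_1$, and note that $g(u)=O(\sqrt{\log u})$ as $u\to\infty$. Given $\varepsilon>0$, fix $U\ge1+\varepsilon$ with $g(U)+g(1+\varepsilon)\ge2$, and put $c_0=1/(2\sqrt U)$.

**Lemma A.2.** In a regular convex model, suppose that $\psi\ge g(u)+g(u')-1$ for all pairs with stakes in $[1+\varepsilon,U]$. Then all pairs with stakes at least $1+\varepsilon$ satisfy
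$$
\psi\ge c_0(\sqrt u+\sqrt{u'})-1. \tag{5}
$$

*Proof.* If $u,u'\le U$, the right side is not positive. So suppose that $u>U$; the case $u'>U$ is symmetric. The segment from $\theta'$ to $\theta$ contains a pair with stakes $(U,1+\varepsilon)$. This inner pair has separation at least $1$ and spans a fraction $t\le2U/(u+u')$ of the segment.

For each source, the laws along the segment are $(1+x\zeta)M$ with $x\in[-1,1]$. The inner pair corresponds to $x=\bar x\pm t$, where $|\bar x|\le1-t$. Its squared $\chi$ distance is
$$
\int\frac{t^2\zeta^2}{1+\bar x\zeta}\,dM\le t\int\zeta^2\,dM .
$$
Thus $1\le t\psi^2$, and $\psi\ge\sqrt{(u+u')/(2U)}\ge c_0(\sqrt u+\sqrt{u'})$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 5.1

*Gaussian model.* Fix a pair, and put $b=\psi/(2\sqrt T)$. Let $Z_1,\dots,Z_T$ be independent, with law $\mathcal N(b,1)$ under $\theta$ and $\mathcal N(-b,1)$ under $\theta'$. Put
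$$
k_d=\frac{\mu_d(\theta)-\mu_d(\theta')}{2b\sigma_d}\in[-1,1],
$$
with $k_d=0$ if $b=0$. When the experiment selects $d$ in round $t$, give it
$$
\frac{\mu_d(\theta)+\mu_d(\theta')}2+\sigma_d\Big(k_dZ_t+\sqrt{1-k_d^2}\,Z_t'\Big),
$$
where $Z'_t$ is an independent standard normal variable. This outcome has the correct law under both parameters.

Every adaptive experiment is therefore a randomized test based on $(Z_t)$. By the Neyman–Pearson lemma, if its error probability at $\theta$ is $\Phi(-c)$, then its error probability at $\theta'$ is at least $\Phi(c-\psi)$. Its worst-case regret is thus at least $r(u,u',\psi)$.

*Bounded symmetric model.* Fix $\theta$ with $L(\theta)>0$, put $b=\max_d|\mu_d(\theta)|$, and let all outcomes take values in $\{-1,1\}$. Let $Z_t$ be independent signs with mean $\pm b$ under $\pm\theta$. Multiplying $Z_t$ by an independent sign with mean $\mu_d(\theta)/b$ (mean zero if $b=0$) simulates source $d$ under both parameters. Majority vote minimizes the sum of the two error probabilities among tests based on $(Z_t)$. That sum is therefore at least $2e_T(b)$, and the worst-case regret is at least $L(\theta)e_T(b)$. ∎

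### B.2 Proof of Theorem 5.2

**Lemma B.1.** For all $G,\gamma>0$ there is $T_0(G,\gamma,\kappa)$ such that the following holds for $T\ge T_0$ in every regular convex model with modulus $\kappa$. Suppose that an experiment has error probabilities at most $\Phi(-z)$ and $\Phi(-z')$ at the two members of a pair, where $|z|,|z'|\le G$. Then $\psi\ge z+z'-\gamma$.

*Proof.* Otherwise there are counterexamples along a sequence $T\to\infty$, with $z_T\to z$ and $z'_T\to z'$. Put $\bar\psi=z+z'-\gamma/2$. Then $\bar\psi>0$, and the separations are eventually at most $\bar\psi$.

Use the reference law under which the outcome in round $t$ is drawn from the midpoint $M$ of the selected source. Let $\zeta_t$ be the value of $\zeta$ at that outcome. Given the past and $D_t$, it has mean zero and variance $\chi^2_{D_t}\le\bar\psi^2/(4T)$.

After each round, generate an extra sign, which the experiment ignores. Its mean is $b_t$ under $\theta$, $-b_t$ under $\theta'$ and zero under the reference law, where $b_t^2=\bar\psi^2/(4T)-\chi^2_{D_t}$. Let $\zeta_t'$ be $b_t$ times this sign. The likelihood ratios of $\theta$ and $\theta'$ with respect to the reference law are
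$$
W_\pm=\prod_{t\le T}(1\pm\zeta_t)(1\pm\zeta'_t).
$$

The $2T$ martingale differences $\zeta_t,\zeta_t'$ have conditional variances that sum to exactly $\bar\psi^2/4$. Since $\max_d\chi_d\to0$, condition (2) gives the conditional Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23), their sum converges in law to $\bar\psi Z/2$ with $Z$ standard normal. Their sum of squares tends to $\bar\psi^2/4$, and their largest absolute value to zero, in probability. Hence $W_\pm$ converge jointly in law to $\exp(\pm\bar\psi Z/2-\bar\psi^2/8)$.

For any $k>0$, the error probabilities satisfy $\alpha+k\alpha'\ge\mathbb E\min(W_+,kW_-)$. By Fatou's lemma, the lower limit of the right side is at least the smallest weighted error in testing $\mathcal N(\bar\psi/2,1)$ against $\mathcal N(-\bar\psi/2,1)$. For $k=\exp\{\bar\psi(\bar\psi/2-z)\}$, that error is $\Phi(-z)+k\Phi(z-\bar\psi)$. Therefore $\Phi(-z')\ge\Phi(z-\bar\psi)$. This means $z+z'\le\bar\psi$, a contradiction. ∎

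To prove the theorem, suppose that an experiment has worst-case regret at most $\rho\in(0,\infty)$. We show that $R_T\le(1+\varepsilon)\rho$. Rescale $L$ so that $\rho=1$. The error probability at stake $u>1$ is then at most $1/u=\Phi(-g(u))$.

Choose $U_1>U$ so that the right side of (5) is at least $g(u)+g(u')$ whenever $u,u'\ge1+\varepsilon$ and $\max(u,u')>U_1$. Put
$$
\gamma=\min\Big\{1,\ \inf_{1+\varepsilon<u\le U_1}\big(g(u)-g_{1+\varepsilon}(u)\big)\Big\}>0 .
$$
These constants depend only on $\varepsilon$.

For large $T$, Lemma B.1 gives $\psi\ge g(u)+g(u')-\gamma$ for all pairs with stakes in $[1+\varepsilon,U_1]$. Lemma A.2 then gives $\psi\ge g(u)+g(u')$ for all other pairs with stakes at least $1+\varepsilon$. In both cases $\psi\ge g_{1+\varepsilon}(u)+g_{1+\varepsilon}(u')$ whenever $u,u'>1+\varepsilon$. By Lemma A.1(b), $R_T\le1+\varepsilon$. ∎

## Appendix C. Proof of the finite-sample upper bounds (Theorem 6.1)

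(i) Write $R=R_T$, $A=\{L>R\}$ and $B=\{L<-R\}$. Outside $A\cup B$, any decision has regret at most $R$. If $A$ or $B$ is empty, a constant decision suffices.

Otherwise put $m_w(\theta)=\sqrt T\sum_dw_d\mu_d(\theta)/\sigma_d$, and consider
$$
m_w(\theta)-m_w(\theta')-g_R(L(\theta))-g_R(-L(\theta')),\qquad \|w\|_1\le1,\quad(\theta,\theta')\in A\times B .
$$
This is affine in $w$, and convex in $(\theta,\theta')$ by Lemma A.1(a). Its maximum over $w$ is $\psi-g_R(u)-g_R(u')$, which is nonnegative by (4). By Fan's theorem, one $w$ makes it nonnegative on all of $A\times B$. So there is a number $c$ with
$$
\sup_{\theta'\in B}\big\{m_w(\theta')+g_R(-L(\theta'))\big\}\le c\le\inf_{\theta\in A}\big\{m_w(\theta)-g_R(L(\theta))\big\}. \tag{6}
$$

Before noise is added, the statistic in the theorem has variance $\sum_{d:\,w_d\ne0}Tw_d^2/\lceil T|w_d|\rceil\le1$. With the noise, its law is $\mathcal N(m_w(\theta),1)$. By (6), the error probability at stake $u>R$ is at most $\Phi(-g_R(u))=R/u$.

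(ii) With $k=\lceil T/2\rceil$, the number $e_T(\mu)$ is the probability that a $\mathrm{Beta}(k,k)$ variable exceeds $(1+\mu)/2$. The Beta density is log-concave, so $e_T$ is a decreasing log-concave bijection from $(-1,1)$ onto $(0,1)$.

Write $R=R_T^{\mathrm b}$ and $A=\{L>R\}$. If $A$ is empty, take $w=0$. Otherwise the definition of $R$ gives
$$
\max_{\|w\|_1\le1}\sum_dw_d\mu_d(\theta)\ge e_T^{-1}\big(R/L(\theta)\big)\qquad(\theta\in A).
$$
The right side is concave in $\theta$ by Lemma A.1(a). By Fan's theorem, one $w$ satisfies the inequality for all $\theta\in A$. The votes are independent signs with mean $\sum_dw_d\mu_d(\theta)$, so the error probability on $A$ is at most $R/L(\theta)$. Symmetry gives the same bound on $-A$, and elsewhere $|L|\le R$. ∎

## Appendix D. Proof of the asymptotic upper bound (Theorem 6.2)

We may assume $R_T<\infty$ and rescale $L$ so that $R_T=1$. It suffices to prove the bound $1+3\varepsilon$. All constants below depend only on $\varepsilon$. All $o(1)$ terms depend only on $\varepsilon$, $\kappa$ and $T$.

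Let $A=\{L\ge1+\varepsilon\}$ and $B=\{L\le-1-\varepsilon\}$. As in Appendix C, we need only bound the regret on $A\cup B$, and we may assume that both sets are nonempty.

### Step 1. A target margin and a grid of prices

By (4) and Lemma A.2, every pair in $A\times B$ satisfies both $\psi\ge g(u)+g(u')$ and (5). For $\gamma\in(0,1/2)$, define the increasing concave function
$$
h(u)=(1-2\gamma)g(u)+\gamma\big(c_0\sqrt u-\tfrac12\big),\qquad u\ge1+\varepsilon .
$$
Then
$$
(1-\gamma)\psi\ge h(u)+h(u')\quad\text{on }A\times B. \tag{7}
$$
We have $h\ge g$ beyond a point that does not depend on $\gamma$. Also $h\to g$ uniformly on compact sets as $\gamma\to0$. We can therefore fix $\gamma$ so that $u\Phi(-h(u))\le1+\varepsilon$ for all $u\ge1+\varepsilon$.

Let $\lambda_j=j\lambda_1$ for $j\le J$, with $\lambda_1\le1$ and $\Lambda:=\lambda_J\ge2$. Define
$$
\widetilde h(u)=\min_{t\ge1}\frac{h(u)+\Lambda(t-1)/4}{\sqrt t}-\frac{\lambda_1}4 .
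$$
If $h(u)\le\Lambda/2$, the minimum equals $h(u)$, because $t-1\ge2(\sqrt t-1)$. Otherwise it is at least $\sqrt{\Lambda h(u)/2}$, by the inequality between arithmetic and geometric means.

It follows that $\widetilde h\to h$ uniformly on compact sets as $\lambda_1\to0$ and $\Lambda\to\infty$. It also follows that $\widetilde h\ge\sqrt h-1$ wherever $h\ge1$, and $h$ grows like $\sqrt u$. So we can fix $\lambda_1$ and $J$ such that
$$
u\,\Phi(-\widetilde h(u))\le1+2\varepsilon\qquad\text{for all }u\ge1+\varepsilon. \tag{8}
$$

### Step 2. Construction of the scores

Choose $\eta=\eta_T\to0$ so slowly that $\sqrt T\eta\,\kappa(\eta)^2\to\infty$, and put $\beta=2\eta/\lambda_1$. Take $T$ so large that $\eta\le\gamma$, $\beta\le 1$ and $\sqrt T\eta\,\kappa(\eta)^2\ge\Lambda$.

For a distribution $\xi$ and a function $f$ with $|f|\le\beta\sqrt T$, let $a(\theta)$ and $s(\theta)$ be the first and second moments of $f(D,Y)$ when $D\sim\xi$ and $Y\sim P_{D,\theta}$. For a price $\lambda$ in the grid and a pair in $A\times B$, put
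$$
K_\lambda=\sqrt T\big(a(\theta)-a(\theta')\big)-\frac\lambda4\big(s(\theta)+s(\theta')-2\big).
$$

*For each pair, some $(\xi,f)$ gives $K_\lambda\ge(1-\gamma)\psi$.* Put all mass on the source that attains $\psi=2\sqrt T\chi$. Let $\bar\zeta$ be $\zeta$ clipped to $[-\eta,\eta]$, and take $f=2\sqrt T\,\bar\zeta/\lambda$. With $I=\int\zeta\bar\zeta\,dM\ge\int\bar\zeta^2\,dM$, we get
$$
K_\lambda\ge\frac{2TI}{\lambda}+\frac\lambda2\ge2\sqrt{TI}.
$$
If $\chi\le\kappa(\eta)$, then (2) gives $I\ge(1-\eta)\chi^2$, so $K_\lambda\ge(1-\eta)\psi$. If $\chi>\kappa(\eta)$, then $I\ge\eta\chi^2\ge\eta\,\kappa(\eta)^2$. In this case $K_\lambda\ge2TI/\Lambda\ge2\sqrt T\ge\psi$.

*One $(\xi,f)$ works for all pairs.* Use the variables $\xi$ and $\varphi_d=\xi_df(d,\cdot)\in L^\infty(\nu_d)$. The set on which $|\varphi_d|\le\beta\sqrt T\xi_d$ for all $d$ is convex and weak-\* compact. In these variables $a(\theta)$ is linear and continuous. Moreover
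$$
s(\theta)=\sup_{(k_d)\text{ bounded}}\ \sum_d\int\big(2k_d\varphi_d-\xi_dk_d^2\big)\,dP_{d,\theta}
$$
is convex and lower semicontinuous. Both $a$ and $s$ are affine in $\theta$. By (7) and the concavity of $h$, Fan's theorem applies to $K_\lambda-h(u)-h(u')$.

Choosing a threshold as in (6), we obtain for each $j$ a score $(\xi_j,f_j,c_j)$ with $|f_j|\le\beta\sqrt T$ and
$$
\operatorname{sign}(L(\theta))\big(\sqrt Ta_j(\theta)-c_j\big)\ge h(|L(\theta)|)+\frac{\lambda_j}4\big(s_j(\theta)-1\big)\qquad(\theta\in A\cup B). \tag{9}
$$

Run the TSSA experiment with these scores and $n=\lceil\beta T\rceil$. Then $n\to\infty$ and $N/T\to1$, and we may assume $N\ge T/2$.

Fix $\theta\in A$ and put $u=L(\theta)$. The argument for $B$ is the same with $-S$ in place of $S$. Given the pilot, write
$$
s=\sum_j\pi_js_j,\qquad v=s-\Big(\sum_j\pi_ja_j\Big)^2,\qquad m=\mathbb E[S\mid\text{pilot}].
$$
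Whatever the pilot data, (9) gives
$$
m\ge h(u)+\frac14\sum_j\pi_j\lambda_j(s_j-1). \tag{10}
$$
Conditionally on the pilot, $S-m$ is a sum of $N$ independent centered terms, each at most $4\beta$ in absolute value, and a centered Gaussian term. Its variance is
$$
\Sigma=(T/N)\,v+(1-\widehat v)_+\le2s+1 .
$$

### Step 3. Large stakes or large second moments

By (10), $m\ge h(u)-\Lambda/4+\lambda_1s/4$. Since $h$ is bounded below, this implies $s\le C_1m$ whenever $m\ge1$. In that case Bernstein's inequality gives
$$
\mathbb P(S\le0\mid\text{pilot})\le\exp\Big(-\frac{m^2}{2(2s+1+4\beta m/3)}\Big)\le e^{-m/C_2}.
$$
For all $m$, the conditional error probability is therefore at most
$$
e^{(1-m)/C_2}\le C_3\exp\big\{-\big(h(u)+\lambda_1s/4\big)/C_2\big\}.
$$
Because $h$ grows like $\sqrt u$, there is a constant $U_2$ such that
$$
u\,\mathbb P(S\le0\mid\text{pilot})\le1\qquad\text{whenever }\max(u,s)>U_2. \tag{11}
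$$

### Step 4. Accuracy of the pilot

We have $\operatorname{Var}\widehat s_j\le\beta^2Ts_j/n\le\beta s_j$ and $\operatorname{Var}\widehat a_j\le s_j/n$. By Chebyshev's inequality there is $\tau=o(1)$ such that the event
$$
E=\big\{|\widehat s_j-s_j|+|\widehat a_j-a_j|\le\tau\sqrt{s_j}\ \text{ for all }j\big\}
$$
has probability $1-o(1)$.

Suppose that $E$ holds and that $u,s\le U_2$. By Jensen's inequality, the $\pi$-average of these estimation errors is at most $\tau\sqrt{s}=o(1)$. Consequently $\widehat v=v+o(1)$ and
$$
\Sigma=\max(1,v)+o(1).
$$
We may also replace $s_j$ by $\widehat s_j$ in (10), at a cost of $o(1)$.

### Step 5. The normal approximation

Continue under the suppositions of Step 4. There are two cases.

*Some $\widehat s_j$ is at most one.* Then $\sum_j\pi_j\widehat s_j\le1$, so $v\le s\le1+o(1)$ and $\Sigma=1+o(1)$. We claim that
$$
\sum_j\pi_j\lambda_j(\widehat s_j-1)\ge-\lambda_1 .
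$$
This is clear if $\pi$ is concentrated on $1$. If $\pi$ mixes $k-1$ and $k$, then $\sum_j\pi_j(\widehat s_j-1)=0$. The left side then equals $(\lambda_k-\lambda_{k-1})\pi_k(\widehat s_k-1)$, which is at least $-\lambda_1$. Thus $m\ge h(u)-\lambda_1/4-o(1)$.

*Every $\widehat s_j$ exceeds one.* Then $\pi$ is concentrated on $J$ and $s\ge1-o(1)$. With $t=\max(1,v)\le s+o(1)$, we have $m\ge h(u)+\Lambda(t-1)/4-o(1)$ and $\Sigma=t+o(1)$.

In both cases $m/\sqrt\Sigma\ge\widetilde h(u)-o(1)$. Now apply the Berry–Esseen theorem, after splitting the Gaussian term into arbitrarily small independent pieces. The other terms are bounded by $4\beta$ and $\Sigma\ge1-o(1)$, so the approximation error is $O(\beta)=o(1)$. Since $u\le U_2$, inequality (8) gives
$$
u\,\mathbb P(S\le0\mid\text{pilot})\le1+2\varepsilon+o(1). \tag{12}
$$

If $u>U_2$, the regret is at most $1$ by (11). If $u\le U_2$, then (11) and (12) bound it by $1+2\varepsilon+o(1)+U_2\,\mathbb P(E^c)$. This is at most $1+3\varepsilon$ for large $T$. ∎

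## Appendix E. Proofs for Section 7

### E.1 Proof of Corollary 7.1

Linear programming duality gives $w$, and also a vector $\theta^\circ$ with $L(\theta^\circ)=1$ and $\|\theta^\circ\|=1/\sigma_*$. The regret of the experiment is $|L|\Phi(-\sqrt T|L|/\sigma_*)$. Its maximum equals the value in (3). Its average has the stated form by dominated convergence and $\int_0^\infty z\Phi(-z)\,dz=1/4$. Running it with $T-|\mathcal D|$ in place of $T$ respects the budget and does not change this constant.

For the lower bound, write $\theta=\theta_0+t\theta^\circ$ with $L(\theta_0)=0$. Let $\varpi(\theta_0,t)$ be the prior density in these coordinates. By Appendix B.1, the error probabilities of any experiment at $\theta_0\pm t\theta^\circ$ sum to at least $2\Phi(-\sqrt Tt/\sigma_*)$. Its average regret is therefore at least
$$
\int\!\!\int_0^\infty2t\,\Phi(-\sqrt Tt/\sigma_*)\min_\pm\varpi(\theta_0,\pm t)\,dt\,d\theta_0 .
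$$
Substitute $t=\sigma_*z/\sqrt T$ and apply Fatou's lemma. ∎

### E.2 Proof of Corollary 7.2

The function $x\mapsto\min_d\{\sigma_db+C\operatorname{dist}(d,x)\}$ is the largest $C$-Lipschitz function with $\|\theta\|\le b$. Its integral is thus $\omega(b)$, and (3) gives the formula.

Put $\bar\sigma=\sum_dq_d\sigma_d$ and $k=C\int\operatorname{dist}(d(x),x)\,dQ(x)$. Every $\theta$ satisfies $|L(\theta)-\sum_dq_d\theta(d)|\le k$. The statistic $\sum_dq_d\bar Y_d$ has standard deviation $\bar\sigma/\sqrt T$. So the regret of the proposed experiment is at most
$$
\sup_{z\in\mathbb R}\big(k+\bar\sigma z/\sqrt T\big)\Phi(-z).
$$
Since $d(x)$ is unique almost everywhere, this function of $z$ has the same value and derivative at $z_*$ as $\Phi(-z)\omega(z/\sqrt T)$. It is therefore stationary at $z_*$. It is log-concave where it is positive, so its maximum is $R_T$. ∎

### E.3 Proof of Proposition 7.3

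Let $k=\sqrt{2/\pi}$, and let $q_0,z>0$ be small constants, to be chosen in that order. Take
$$
\Theta=\{(t,a,b):0\le t\le1,\ |a|\le1-t,\ |b|\le t\},\qquad L=2a(1+kz)+2b(1+4kz).
$$
Source 1 gives a sign with mean $az/\sqrt T$. Source 2 gives an outcome in $\{-1,0,1\}$ with
$$
\mathbb P(\pm1)=\frac{q_t}4\pm\frac{\sqrt2\,bz}{\sqrt T},\qquad q_t=q_0+(1-q_0)t .
$$
For large $T$ all probabilities are at least $q_0/8$, so these models have a common modulus.

*The benchmark.* The reflection $\theta\mapsto\bar\theta=(t,-a,-b)$ changes the signs of $L$ and of the outcomes. Averaging a pair $(\theta,\theta')$ with $(\bar\theta',\bar\theta)$ gives a reflected pair with averaged stakes. Its separation is no larger, because $\chi^2$ is jointly convex. By Lemma A.1(c),
$$
R_T=\max_{\theta\in\Theta}L(\theta)\,\Phi(-zy),\qquad y=\max\{|a|,\ 4|b|/\sqrt{q_t}\},
$$
which does not depend on $T$. Uniformly on $\Theta$,
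$$
L(\theta)\Phi(-zy)=a+b+kz\{a+4b-(a+b)y\}+O(z^2).
$$
The leading term is largest exactly when $a=1-t$ and $b=t$. Hence, as $z\to0$,
$$
R_T=1+kz\max_{0\le t\le1}\min\{4t,\ 1+3t-4t/\sqrt{q_t}\}+o(z).
$$
As $q_0\to0$, the second entry converges uniformly to $(1-\sqrt t)(1-3\sqrt t)$. This limit is at most $3/16$ for $t\ge1/16$, while $4t\le1/4$ for $t\le1/16$. We can therefore fix $q_0$ so that $R_T\le1+kz/3+o(z)$.

*Non-adaptive experiments.* Let $W$ be the share of the budget given to source 1, and let $\bar w=\mathbb EW$. For the pair $(0,\pm1,0)$, only source 1 is informative. Condition on the allocation and apply the central limit theorem to the likelihood ratio. The average error probability is then at least $\mathbb E\Phi(-z\sqrt W)-o(1)$ as $T\to\infty$.

Using $2\Phi(-x)\ge1-kx$ for $x\ge 0$ and Jensen's inequality, the worst-case regret is at least
$$
(1+kz)(1-kz\sqrt{\bar w})-o(1).
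$$
The pair $(1,0,\pm1)$ gives in the same way the lower bound
$$
(1+4kz)(1-4kz\sqrt{1-\bar w})-o(1).
$$
Use the first bound if $\bar w\le1/4$ and the second otherwise. Since $4(1-\sqrt3/2)>1/2$, the regret is at least $1+kz/2-O(z^2)-o(1)$. For a sufficiently small fixed $z$, this exceeds $R_T$ by a positive constant for all large $T$. ∎
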